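\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,latexsym,stmaryrd}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{expl}[thm]{\bf Example}

\newcommand{\Mod}{\mathbf{Mod}}
\newcommand{\id}{\mathbf{id}}
\newcommand{\sqa}{\sqsubseteq_\alpha}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{\bf A short proof of the iteration theory identities\\ for stratified least fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\'Esik proved that the stratified complete lattices of \'Esik and Rondogiannis,
together with the functions that are monotonic on every stratum and the
stratified least fixed point operation, form an iteration category with a weak
functorial dagger. We give a short proof of this theorem from the four axioms
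of these lattices. It includes the existence of the fixed points and never
iterates a function. The method also covers functions that are continuous on
every stratum and, when the function spaces satisfy the axioms, the
abstraction identity.
\end{abstract}

\section{Introduction}

Negation makes the immediate consequence operation of a logic program
non-monotonic, which puts it outside the scope of the Knaster--Tarski theorem
\cite{Tarski}. Rondogiannis and Wadge \cite{RW} recovered a least fixed point
by arranging the truth values in strata and comparing interpretations
lexicographically. \'Esik and Rondogiannis \cite{ERfp} extracted four axioms
from this construction. A \emph{model} of the axioms is a complete lattice with
an ordinal-indexed family of preorderings $\sqa$. A function on a model that
preserves every $\sqa$ has a least fixed point in the lexicographic ordering
$\sqsubseteq$, although it need not preserve $\sqsubseteq$.

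The equational laws of ordinary least fixed points are those of iteration
theories, or iteration categories \cite{BEbook,Esaxioms}. They cannot be taken
for granted in the presence of negation, as some of them fail for the
well-founded fixed point \cite{CE}. The main theorem of \'Esik
\cite[Theorem 4.2]{Esik} states that stratified least fixed points satisfy all
of them, as well as the weak functorial implication. His proof relies on the
construction in \cite{ERfp}, which has an outer recursion over the strata and an
inner transfinite iteration in each stratum. Runs of this construction are
compared, by separate inductions, to show that the fixed point depends
monotonically or continuously on parameters, to prove the composition identity,
and to prove weak functoriality.

Our aim is to prove the same theorem, for the same models and functions,
without these comparisons. The composition identity needs no construction at
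all: the fixed points of $g\circ f$ and those of $f\circ g$ are isomorphic with
respect to every $\sqa$, hence with respect to $\sqsubseteq$. The dependence on
parameters and weak functoriality take a few lines each from a single induction
rule, which we obtain, together with the fixed point itself, by applying
Tarski's argument once in each stratum. The whole proof contains one transfinite
recursion and one transfinite induction, and neither treats successor and limit
ordinals separately. It uses no result of \cite{ERfp} or \cite{Esik} without
proof.

Several ingredients are known. The induction rule is a form of
\cite[Lemma 5.6]{Esik}, which is deduced there from the two-level construction,
after the main theorem, for use with lambda abstraction. Here it is the starting
point. A stratumwise description of least fixed points over product lattices
appears in \cite{VGD}. The fixed point theorem was reproved by inverse limits,
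under further axioms, in \cite{Esrep}, and was simplified and extended in the
setting of lexicographic lattice structures in \cite{CCR}. We claim no novelty
for it, and prove it so that no part of the argument is left to a citation. Our
arguments for the parameter and double dagger identities are those of
\cite{Esik}. The contribution is the replacement of the remaining, and much
longer, parts of that proof.

Section~\ref{sec-models} gives the axioms and three elementary lemmas.
Section~\ref{sec-fp} constructs the fixed point operation, and
Section~\ref{sec-cartesian} proves the main theorem.
Section~\ref{sec-abstraction} treats the abstraction identity.

\emph{Some notation.} We write $fx$ for $f(x)$. For $f:L\times L'\to L''$ and
$y\in L'$, $f_y$ is the function $x\mapsto f(x,y)$. For a set $X$, $X\sqa z$
means that $x\sqa z$ for all $x\in X$; we read $z\sqa X$ and $X=_\alpha z$ in
the same way.

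\section{Stratified complete lattices}
\label{sec-models}

Fix any ordinal $\kappa>0$. Let $(L,\leq)$ be a complete lattice with
preorderings $\sqa$, $\alpha<\kappa$, and write $x=_\alpha y$ when
$x\sqa y\sqa x$. For $\alpha\leq\kappa$, the sets
$$(x]_\alpha=\{y\in L: x=_\beta y \text{ for all }\beta<\alpha\}$$
partition $L$. We call them \emph{$\alpha$-blocks}. As in \cite{ERfp,Esik}, $L$
is a \emph{model} if the following hold.

\medskip
\emph{Ax1. If $\beta<\alpha<\kappa$ and $x\sqa y$, then $x=_\beta y$.}

\emph{Ax2. If $x=_\alpha y$ for all $\alpha<\kappa$, then $x=y$.}

\emph{Ax3. If $\alpha<\kappa$, $B$ is an $\alpha$-block and $X\subseteq B$, then
some $z\in B$ satisfies $X\sqa z$, and also $z\sqa y$ and $z\leq y$ for each
$y\in B$ with $X\sqa y$.}

\emph{Ax4. If $\alpha<\kappa$, $X\neq\emptyset$ and $X=_\alpha y$, then
$\bigvee X=_\alpha y$.}
\medskip

By Ax1, elements comparable in $\sqa$ lie in the same $\alpha$-block. By Ax2,
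the $\kappa$-blocks are singletons. The element $z$ of Ax3 is unique and is
written $\bigsqcup_\alpha X$, the block being understood. In particular,
$x|_\alpha=\bigsqcup_\alpha\{x\}$ is the $\leq$-least $y$ with $y=_\alpha x$.

The \emph{lexicographic ordering} is defined by $x\sqsubseteq y$ iff $x=y$ or,
for some $\alpha<\kappa$, $x\sqa y$ and $x\neq_\alpha y$.\footnote{This is the
definition of \cite{ERfp}. In \cite{Esik}, the condition $x\neq_\alpha y$ is
misprinted as $x\neq y$.}

\begin{lem}
\label{lem-order}
In a model, $x\sqsubseteq y$ iff $x\sqa y$ for every $\alpha<\kappa$ such that
$y\in(x]_\alpha$. The relation $\sqsubseteq$ is antisymmetric.
\end{lem}

{\sl Proof.} We may assume $x\neq y$. By Ax2, there is a least $\delta$ with
$x\neq_\delta y$, and $y\in(x]_\alpha$ iff $\alpha\leq\delta$. The two elements
are equivalent in $\sqa$ for $\alpha<\delta$, and incomparable for
$\alpha>\delta$ by Ax1. So both conditions say that $x\sqsubseteq_\delta y$.
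This excludes $y\sqsubseteq_\delta x$, which gives antisymmetry. \eop

\begin{lem}
\label{lem-inf}
Let $B$ be an $\alpha$-block of a model, $\alpha<\kappa$, and $X\subseteq B$.
There is an element $\bigsqcap_\alpha X\in B$ such that for all $z\in B$,
$z\sqa\bigsqcap_\alpha X$ iff $z\sqa X$.
\end{lem}

{\sl Proof.} Take $\bigsqcup_\alpha Y$, where $Y=\{z\in B:z\sqa X\}$. It is an
upper bound of $Y$. It belongs to $Y$, because each element of $X$ is an upper
bound of $Y$. \eop

The third lemma is the compatible sequence argument of \cite{ERfp}.

\begin{lem}
\label{lem-glue}
Let $\alpha\leq\kappa$, and let $x_\beta$, $\beta<\alpha$, be elements of a model
with $x_\beta=_\beta x_\gamma$ whenever $\beta<\gamma<\alpha$. Then
$B=\{z: z=_\beta x_\beta\text{ for all }\beta<\alpha\}$ is an $\alpha$-block,
with $\leq$-least element $b=\bigvee_{\beta<\alpha}x_\beta|_\beta$.
\end{lem}

{\sl Proof.} If $\beta\leq\gamma<\alpha$, then $x_\gamma|_\gamma=_\beta x_\beta$
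by Ax1, and so $x_\beta|_\beta\leq x_\gamma|_\gamma$. Hence for each
$\beta<\alpha$, Ax4 gives
$b=\bigvee_{\beta\leq\gamma<\alpha}x_\gamma|_\gamma=_\beta x_\beta$. Thus
$B=(b]_\alpha$. Every $z\in B$ satisfies $x_\beta|_\beta\leq z$ for all
$\beta<\alpha$, so $b\leq z$. \eop

A function $f$ between models is \emph{$\alpha$-monotonic} if it preserves
$\sqa$. It is \emph{$\alpha$-continuous} if, in addition,
$f(\bigsqcup_\alpha\{x_i:i\in I\})=_\alpha\bigsqcup_\alpha\{fx_i:i\in I\}$ for
every $\sqa$-increasing family indexed by a nonempty linearly ordered set $I$.
The category $\Mod_m$ consists of the models and the functions that are
$\alpha$-monotonic for all $\alpha<\kappa$, which we call \emph{morphisms}. Its
subcategory $\Mod_c$ has the same objects and the functions that are
$\alpha$-continuous for all $\alpha<\kappa$.

Both categories are cartesian. Indeed, in a finite product of models with the
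componentwise relations, blocks are products of blocks and each axiom holds
componentwise. In particular $\bigsqcup_\alpha$ is formed componentwise, so both
categories contain the projections and are closed under tupling. They also
contain the constant functions, and hence contain each $f_y$ along with $f$.

\begin{expl}
\label{expl-nonmon}
Let $\kappa=2$ and order $L=\{0,1\}^2$ componentwise. Put
$(a,b)\sqsubseteq_0(a',b')$ iff $a\leq a'$, and $(a,b)\sqsubseteq_1(a',b')$ iff
$a=a'$ and $b\leq b'$. Then $L$ is a model and $f(a,b)=(0,1-a)$ is a morphism.
It does not preserve $\sqsubseteq$, since $(0,0)\sqsubseteq(1,0)$ while
$f(0,0)=(0,1)$ and $f(1,0)=(0,0)$.
\end{expl}

\section{Stratified least fixed points}
\label{sec-fp}

We prove the fixed point theorem of \cite{ERfp} together with the induction rule.
Later arguments use only the statement.

\begin{thm}
\label{thm-fp}
Every morphism $f:L\to L$ has a fixed point $\mu f$ such that, for all
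$\alpha<\kappa$,
\begin{equation}
\label{eq-ind}
z\in(\mu f]_\alpha\ \text{ and }\ fz\sqa z
\quad\Longrightarrow\quad \mu f\sqa z.
\end{equation}
Moreover, $fz\sqsubseteq z$ implies $\mu f\sqsubseteq z$. Thus $\mu f$ is the
least pre-fixed point and the least fixed point of $f$ with respect to
$\sqsubseteq$.
\end{thm}

{\sl Proof.} We define $x_\alpha$, $\alpha<\kappa$, by recursion so that, with
$$B_\alpha=\{z: z=_\beta x_\beta\text{ for all }\beta<\alpha\},\qquad
P_\alpha=\{z\in B_\alpha: fz\sqa z\},$$
we have
\begin{equation}
\label{eq-rec}
x_\alpha\in B_\alpha,\qquad fx_\alpha=_\alpha x_\alpha,\qquad
x_\alpha\sqa P_\alpha.
\end{equation}
Let $\alpha\leq\kappa$ and assume this has been done below $\alpha$. By
Lemma~\ref{lem-glue}, $B_\alpha$ is an $\alpha$-block. It is mapped into itself
by $f$, since $z=_\beta x_\beta$ implies $fz=_\beta fx_\beta=_\beta x_\beta$.

If $\alpha<\kappa$, let $x_\alpha=\bigsqcap_\alpha P_\alpha$ in $B_\alpha$. For
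every $z\in P_\alpha$ we have $fx_\alpha\sqa fz\sqa z$, so
$fx_\alpha\sqa x_\alpha$. Applying $f$ shows that $fx_\alpha\in P_\alpha$, so
$x_\alpha\sqa fx_\alpha$. This proves (\ref{eq-rec}).

At $\alpha=\kappa$, the block $B_\kappa$ is a singleton mapped into itself. Its
element is a fixed point, which we call $\mu f$. Since $(\mu f]_\alpha=B_\alpha$
and $\mu f=_\alpha x_\alpha\sqa P_\alpha$ for all $\alpha<\kappa$, we obtain
(\ref{eq-ind}).

Finally, let $fz\sqsubseteq z$. If $\alpha<\kappa$ and $z\in(\mu f]_\alpha$, then
$fz$ lies in the same block. So $fz\sqa z$ by Lemma~\ref{lem-order}, and
$\mu f\sqa z$ by (\ref{eq-ind}). By Lemma~\ref{lem-order} again,
$\mu f\sqsubseteq z$. \eop

For a morphism $f:L\times L'\to L$, define $f^\dagger:L'\to L$ by
$f^\dagger y=\mu(f_y)$. By the last sentence of the theorem, this is the dagger
operation of \cite{Esik}.

\begin{prop}
\label{prop-dagger}
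If $f:L\times L'\to L$ is in $\Mod_m$, or in $\Mod_c$, then so is $f^\dagger$.
\end{prop}

{\sl Proof.} We show by induction on $\alpha$ that $f^\dagger$ is
$\alpha$-monotonic. Let $y\sqa y'$ and $z=f^\dagger y'$. For $\beta<\alpha$ we
have $y=_\beta y'$, so the induction hypothesis gives
$z\in(f^\dagger y]_\alpha$. Also $f(z,y)\sqa f(z,y')=z$. Hence
$f^\dagger y\sqa z$ by (\ref{eq-ind}).

Now let $f$ be in $\Mod_c$, and let $(y_i)_{i\in I}$ be $\sqa$-increasing, with
$I$ nonempty and linearly ordered. Put $y=\bigsqcup_\alpha\{y_i:i\in I\}$ and
$z=\bigsqcup_\alpha\{f^\dagger y_i:i\in I\}$. By the first part,
$z\sqa f^\dagger y$, so that $z\in(f^\dagger y]_\alpha$. The family
$(f^\dagger y_i,y_i)_{i\in I}$ is $\sqa$-increasing, whence
$$f(z,y)=_\alpha\bigsqcup\nolimits_\alpha\{f(f^\dagger y_i,y_i):i\in I\}=z.$$
By (\ref{eq-ind}), $f^\dagger y\sqa z$. Thus $f^\dagger y=_\alpha z$. \eop

\section{The cartesian fixed point identities}
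\label{sec-cartesian}

We use the same axioms as \cite{Esik}; see also \cite{BEbook,Esaxioms}. Let
$\pi_i$ denote the $i$th projection of a product and $\Delta_n:L\to L^n$ the
diagonal. A cartesian category with a dagger operation is an \emph{iteration
category} if it satisfies the following identities.

\medskip
\emph{Fixed point identity}, for $f:L\times L'\to L$:
$$f^\dagger=f\circ\langle f^\dagger,\id_{L'}\rangle.$$

\emph{Parameter identity}, for $f:L\times L'\to L$ and $g:L''\to L'$:
$$f^\dagger\circ g=(f\circ(\id_L\times g))^\dagger.$$

\emph{Composition identity}, for $f:L\times L''\to L'$ and $g:L'\times L''\to L$:
$$(g\circ\langle f,\pi_2\rangle)^\dagger
=g\circ\langle(f\circ\langle g,\pi_2\rangle)^\dagger,\id_{L''}\rangle.$$

\emph{Double dagger identity}, for $f:L\times L\times L'\to L$:
$$(f\circ(\Delta_2\times\id_{L'}))^\dagger=f^{\dagger\dagger}.$$

\emph{Commutative identities}, for $n>1$, $f:L^n\times L'\to L$ and tuplings of
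projections $\rho_1,\ldots,\rho_n:L^n\to L^n$:
$$\pi_1\circ\langle f\circ(\rho_1\times\id_{L'}),\ldots,
f\circ(\rho_n\times\id_{L'})\rangle^\dagger
=(f\circ(\Delta_n\times\id_{L'}))^\dagger.$$

The category has a \emph{weak functorial dagger} if for all $n\geq1$,
$f:L^n\times L'\to L^n$ and $g:L\times L'\to L$,
$$f\circ(\Delta_n\times\id_{L'})=\Delta_n\circ g
\quad\Longrightarrow\quad f^\dagger=\Delta_n\circ g^\dagger.$$

\begin{thm}
\label{thm-main}
{\rm (\'Esik \cite{Esik})}
$\Mod_m$ and $\Mod_c$ are iteration categories with a weak functorial dagger.
\end{thm}

{\sl Proof.} By Proposition~\ref{prop-dagger}, both categories are closed under
dagger, so it suffices to treat $\Mod_m$. The fixed point identity says that
$\mu(f_y)$ is a fixed point of $f_y$. Both sides of the parameter identity send
$w$ to $\mu(f_{gw})$. We verify the composition identity, the double dagger
identity and weak functoriality at one value $w$ of the parameter at a time.
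Replacing $f$ and $g$ by $f_w$ and $g_w$, we may omit the parameter.

\medskip
\emph{Composition.} For morphisms $f:L\to L'$ and $g:L'\to L$, we must show that
$\mu(g\circ f)=g(\mu(f\circ g))$. The functions $f$ and $g$ restrict to mutually
inverse bijections between
$$\{x\in L: gfx=x\}\quad\text{and}\quad\{y\in L': fgy=y\}.$$
As both preserve every $\sqa$, these bijections also reflect every $\sqa$. By the
definition of $\sqsubseteq$, they therefore preserve $\sqsubseteq$. So $g$ takes
the least element of the second set to the least element of the first.

\medskip
\emph{Double dagger.} For a morphism $f:L\times L\to L$, let
$a=\mu(f\circ\Delta_2)$ and $b=\mu(f^\dagger)$. We must show that $a=b$. Since
$f(b,b)=f(f^\dagger b,b)=f^\dagger b=b$, we have $a\sqsubseteq b$. Since $a$ is a
fixed point of $f_a$, we have $f^\dagger a\sqsubseteq a$, and
Theorem~\ref{thm-fp} gives $b\sqsubseteq a$.

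\medskip
\emph{Weak functoriality.} Let $f:L^n\to L^n$ and $g:L\to L$ be morphisms with
$f\circ\Delta_n=\Delta_n\circ g$. Put $u=\mu g$ and $x=(x_1,\ldots,x_n)=\mu f$.
As $\Delta_nu$ is a fixed point of $f$, we have $x\sqsubseteq\Delta_nu$. For the
converse, suppose that $\alpha<\kappa$ and $x\in(\Delta_nu]_\alpha$. Then all
$x_i$ lie in $(u]_\alpha$, and we may form
$m=\bigsqcap_\alpha\{x_1,\ldots,x_n\}$ in that block. From $\Delta_nm\sqa x$ we get
$$\Delta_n gm=f\Delta_nm\sqa fx=x,$$
so $gm\sqa m$. By (\ref{eq-ind}), $u\sqa m$, and hence $\Delta_nu\sqa x$.
Lemma~\ref{lem-order} now gives $\Delta_nu\sqsubseteq x$, and so $x=\Delta_nu$.

\medskip
\emph{Commutative identities.} Let
$F=\langle f\circ(\rho_1\times\id_{L'}),\ldots,f\circ(\rho_n\times\id_{L'})\rangle$
and $g=f\circ(\Delta_n\times\id_{L'})$. Since $\rho_i\circ\Delta_n=\Delta_n$ for
each $i$, we have $F\circ(\Delta_n\times\id_{L'})=\Delta_n\circ g$. Weak
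functoriality yields $\pi_1\circ F^\dagger=g^\dagger$. \eop

The bijection used for composition is folklore. It is useful here because it
shows that $f$ and $g$ preserve $\sqsubseteq$ on the relevant fixed points, in
spite of Example~\ref{expl-nonmon}. The step with $m$ is the classical fusion
argument for a Galois connection \cite{MPC}, here between diagonal and meet,
carried out inside one block.

The proof of the main theorem is complete. The rest of the paper recovers three
accompanying results of \cite{Esik}. The first follows just as it does there.

\begin{cor}
An identity between terms built from the cartesian operations and dagger holds
in $\Mod_m$ iff it holds in $\Mod_c$ iff it holds in all iteration categories.
\end{cor}

{\sl Proof.} By Theorem~\ref{thm-main}, an identity of iteration categories holds
in $\Mod_m$, and an identity of $\Mod_m$ holds in its subcategory $\Mod_c$. A
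complete lattice becomes a model when $\sqsubseteq_0$ is $\leq$ and every other
$\sqa$ is equality, and then $\sqsubseteq$ is $\leq$. So an identity of $\Mod_c$
holds for least fixed points of continuous functions on complete lattices. By
the completeness theorem of \cite{BEbook,Esaxioms}, every such identity holds in
all iteration categories. \eop

Within his proof, \'Esik obtains functoriality for a larger class of functions
than the diagonals. This too follows from (\ref{eq-ind}). We adapt the usual
argument for strict continuous maps, as found in \cite[Lemma 2.7]{AMM}.

\begin{prop}
Let $h:L\to L'$ be in $\Mod_c$. Assume that $h$ preserves the $\leq$-least
element and the suprema of nonempty $\leq$-chains, and that
$h(x|_\alpha)=(hx)|_\alpha$ for all $x\in L$ and $\alpha<\kappa$. If $f:L\to L$
and $g:L'\to L'$ are morphisms with $h\circ f=g\circ h$, then $h(\mu f)=\mu g$.
\end{prop}

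{\sl Proof.} Put $u=\mu f$ and $v=\mu g$. As $g$ fixes $hu$, we have
$v\sqsubseteq hu$. By Lemma~\ref{lem-order}, it remains to prove $hu\sqa v$ when
$\alpha<\kappa$ and $v\in(hu]_\alpha$. Note that $f$ maps $(u]_\alpha$ into
itself, and let
$$S=\{w\in(u]_\alpha: w\sqa fw,\ hw\sqa v\}.$$
By Lemma~\ref{lem-glue}, the supremum $b$ of the chain $(u|_\beta)_{\beta<\alpha}$
is $\leq$-least in $(u]_\alpha$, and $hb=\bigvee_{\beta<\alpha}(hu)|_\beta$ is
$\leq$-least in $(hu]_\alpha$. By Ax3 with $X=\emptyset$, these elements are also
$\sqa$-least in their blocks, so $b\in S$.

If $w\in S$, then $fw\sqa ffw$ and $hfw=ghw\sqa gv=v$, so $fw\in S$. If
$C\subseteq S$ is a nonempty $\sqa$-chain and $c=\bigsqcup_\alpha C$, then
$C\sqa fc$, so $c\sqa fc$. Moreover $hc=_\alpha\bigsqcup_\alpha h(C)\sqa v$, so
$c\in S$. By Zorn's lemma, $S$ has a $\sqa$-maximal element $m$, and since
$m\sqa fm\in S$ we have $fm\sqa m$. Now (\ref{eq-ind}) gives $u\sqa m$, whence
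$hu\sqa hm\sqa v$. \eop

\section{The abstraction identity}
\label{sec-abstraction}

Let $\mathcal{C}$ be $\Mod_m$ or $\Mod_c$, and let $E$ be the set of all
functions $L'\to L$ in $\mathcal{C}$, with the pointwise relations. In
\cite[Section 5]{Esik}, further axioms are shown to define cartesian closed full
subcategories $\Mod_m'$ and $\Mod_c'$, in which $E$ is a model and is the
exponential object. We do not reprove this. Written out on elements, the
abstraction identity of \cite{BEccc} for those categories is the conclusion of
the next theorem.

\begin{thm}
Assume that $E$ is a model. For $f:L\times L'\times L''\to L$ in $\mathcal{C}$,
define the morphism $F:E\times L''\to E$ by $F(h,w)y=f(hy,y,w)$. Then
$(F^\dagger w)y=f^\dagger(y,w)$ for all $y\in L'$ and $w\in L''$.
\end{thm}

{\sl Proof.} Fix $w$, let $h=F^\dagger w$, and define $k$ by $ky=f^\dagger(y,w)$.
By Proposition~\ref{prop-dagger}, $k\in E$. As $k$ is a fixed point of $F_w$, we
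have $h\sqsubseteq k$. Suppose that $\alpha<\kappa$ and $h\in(k]_\alpha$. For
each $y$, the element $hy$ is a fixed point of $f_{(y,w)}$ lying in
$(ky]_\alpha$, so $ky\sqa hy$ by (\ref{eq-ind}). Thus $k\sqa h$. By
Lemma~\ref{lem-order}, $k\sqsubseteq h$, and so $k=h$. \eop

\section{Conclusion}

We derived \'Esik's theorem from the axioms of models by way of the induction
rule (\ref{eq-ind}). Once dagger is known to be well defined, the fixed point,
parameter, composition and double dagger identities depend only on $\mu f$ being
a least pre-fixed point that is fixed. Weak functoriality needs in addition one
finite meet and one use of the rule. The lattice ordering $\leq$ and Ax4 enter
the proof of Theorem~\ref{thm-main} only to show that the set $B$ of
Lemma~\ref{lem-glue} is nonempty.

\end{document}
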